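\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hist}{\mathcal H}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dL}{\,d\Lambda^C}

\begin{document}

\begin{center}
{\Large\bf An elementary proof of the efficiency gain from censoring
augmentation in regression models for recurrent events}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\sc Abstract}
\medskip

The mean number of recurrent events before a terminal event is often related to
covariates through the Ghosh--Lin model, fitted by inverse probability of
censoring weighting. Cortese and Scheike (2026) identified the best censoring
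augmentation of this fit, and showed that augmentation by dynamic regression
lowers the asymptotic variance by an explicit amount. We give a self-contained
proof of their theorem that needs no martingale theory, no linearization of the
Kaplan--Meier estimator, no empirical process theory and no semiparametric
theory. These tools are replaced by two short second-moment calculations. One
concerns a single censoring time, and the other the effect of replacing a single
subject. The same argument covers correct and misspecified models. As a
complement, we prove that estimating the regression coefficients leaves the gain
unchanged.

\section{Introduction}

Infections, relapses and hospital admissions may occur many times in one patient
until death ends the process. Regression methods for such data describe either
the intensity or rate of the events \citep{ag,lwyy}, or their marginal mean. For
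the marginal mean, the usual choice is the proportional means model of
\citet{gl}, which is fitted by inverse probability of censoring weighting (IPCW).

An IPCW estimator can be improved by predicting what censoring has hidden
\citep{rr,vdlr,tsiatis}. \citet{bt} made the prediction by linear regression, and
\citet{cs22} used dynamic prediction for the marginal mean. \citet{cs26} carried
this over to the Ghosh--Lin model. Their main result gives the influence function
and variance of the augmented estimator, the optimal augmentation, and the
variance reduction $V(\gamma)$ achieved by dynamic regression.

Their derivation draws on three bodies of theory. The influence function comes
from the martingale representation of the Kaplan--Meier estimator and the
large-sample theory of \citet{gl}. Its variance comes from martingale calculus.
Full efficiency is taken from the semiparametric theory of coarsened data. The
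closest arguments for related estimators need similar tools. \citet{overgaard}
uses functional differentiation and martingale calculus. \citet{mao} uses an
exact identity for the weights, a Donsker class and martingale calculus.

The present paper proves the result from Fubini's theorem, the Cauchy--Schwarz
inequality and the limit theorems for independent, identically distributed
variables. The idea is that the Kaplan--Meier estimator need not be expanded at
all. Its weights only pass mass around the risk set, so every integrand can be
centred at no cost. After centring, it is enough to know that replacing one
subject moves the estimator by $O(1/n)$, which is visible in its product formula.
Even its consistency follows from this. The variance is then an integral over one
censoring time.

The ingredients are known, and we prove each in the form needed. The identity for
the weights is the redistribution rule of \citet{efron}, written as in
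\citet{rr}; see also \citet{mao}. Lemma~\ref{one} is the hazard isometry of
\citet{rw} and \citet{ej}. Lemma~\ref{replace} is a stability bound from learning
theory \citep{fv,bkz}, which \citet{csa} used to avoid Donsker conditions in
estimating equations. The final least squares step is the one in \citet{cs26}.
Our contribution is to show that these few facts suffice.

\section{Notation and regression models}

A subject has a $p$-vector $X$ of baseline covariates, a terminal event at time
$D$, and $N^*(t)=N^*(t\wedge D)$ recurrent events in $(0,t]$. These, with any
auxiliary baseline covariates, form the full data $F$. The history $\hist(t)$
consists of all covariates and the path of $N^*$ before $t$. Follow-up stops at a
fixed time $\tau$ or at a censoring time $C$. Put $T=D\wedge C$ and
\begin{gather*}
N(t)=N^*(t\wedge C),\qquad Y(t)=I(T\ge t),\qquad N^C(t)=I(C\le t,\ C<D),\\
S(t)=P(D\ge t),\quad G(t)=P(C>t),\quad \Lambda^C=-\log G,\quad
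dM^C=dN^C-Y\dL .
\end{gather*}
There are $n$ independent, identically distributed subjects, and a subscript
$\bullet$ denotes a sum over them. Integrals without limits are over $(0,\tau]$,
and $a^{\otimes2}=aa^T$.

The Ghosh--Lin model states that
\begin{equation}\label{model}
E\{N^*(t)\mid X\}=\mu_0(t)\exp(\beta_0^TX).
\end{equation}
We do not assume \eqref{model} unless we say so. \citet{cs26} derive their result
for censoring that does not depend on covariates, and leave the regularity
conditions implicit. We use the following.
\begin{enumerate}
\item[(C1)] $C$ is independent of $F$, $G$ is continuous with $G(0)=1$, and
$P(T\ge\tau)>0$.
\item[(C2)] $X$ is bounded, $\Var X$ is nonsingular, and $0<EN^*(\tau)^2<\infty$.
\item[(C3)] The equation $E[\{X-\bar x(\beta)\}N(\tau)]=0$ has a solution
$\beta_0$, where $\bar x(\beta)=E(Xe^{\beta^TX})/E(e^{\beta^TX})$.
\end{enumerate}
Under \eqref{model} the true parameter satisfies (C3). Bounded covariates are
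customary \citep{lwyy}. The event count may be unbounded, as it is in frailty
models. By (C1), almost surely no censoring time coincides with another one, with
a recurrent or terminal event, or with a point of a given countable set. We
therefore ignore such ties.

Write $E_t$, $\Var_t$ and $\Cov_t$ for moments given $D\ge t$. For a measurable
function $f(t)$ of $(t,F)$, let
\[
f^\circ(t)=f(t)-E_tf(t),\qquad
\bar f(t)=\sum_iY_i(t)f_i(t)\big/Y_\bullet(t).
\]
Call $f$ \emph{square-integrable} if $\int E_t|f(t)|^2\dL(t)<\infty$. Call it a
\emph{predictor} if, in addition, it is a function of $(t,\hist(t))$.

\subsection{Inference and asymptotic results}

Let $r(t)=I(C>D\wedge t)/G(D\wedge t)$, and define $\hat r_i(t)$ in the same way
from the Kaplan--Meier estimator $\hat G$. For a $p$-dimensional predictor $b$,
the augmented estimating function is
\begin{equation}\label{U}
U^b(\beta)=\sum_i\int\{X_i-\bar X(\beta,t)\}\,dN_i(t)
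 +\sum_i\int\frac{b_i-\bar b}{\hat G}\,dN_i^C ,
\end{equation}
where $\bar X(\beta,t)$ is the mean of the $X_i$ with weights proportional to
$\hat r_i(t)e^{\beta^TX_i}$. The choice $b=0$ gives the Ghosh--Lin function.
Indeed, the usual weight $\hat G(t)\hat r_i(t)$ equals one at the jumps of $N_i$,
and its factor $\hat G(t)$ cancels from $\bar X$.

Put $\bar x=\bar x(\beta_0)$, $\nu(t)=EN(t)$,
$\kappa=e^{\beta_0^TX}/E(e^{\beta_0^TX})$ and $\xi=\kappa(X-\bar x)$. Then
$E\kappa=1$ and $E\xi=0$, and the matrix
$A=\nu(\tau)E\{\kappa(X-\bar x)^{\otimes2}\}$ is positive definite. The tail of
the full-data score is $H=H^N-H^\mu$, where
\[
H^N(t)=(X-\bar x)\int_{(t,\tau]}G\,dN^*,\qquad
H^\mu(t)=\xi\,\{\nu(\tau)-\nu(t)\}.
\]
Condition (C3) says that $EH(0)=0$. Under \eqref{model} we have
$\kappa\,d\nu=Ge^{\beta_0^TX}d\mu_0$, so $H(t)$ is the $H(t,X)$ of \citet{cs26},
and $EH(t)=0$ for every $t$. Finally, let $q(t)=-E\{H(t)I(D<t)\}$.

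The theorem collects the claims of their Sections 2.1, 3, 4 and 4.2. Matrices are
compared in the positive semidefinite order.

\begin{thm}\label{main}
Assume {\rm (C1)--(C3)}.
\begin{enumerate}
\item[(i)] For every predictor $b$, with probability tending to one $U^b$ has a
unique root $\hat\beta^b$, and
$n^{1/2}(\hat\beta^b-\beta_0)=A^{-1}n^{-1/2}\sum_i\phi_i^b+o_p(1)$, where
\begin{equation}\label{phi}
\phi^b=H(0)-\int\Big(H-\frac qS-b^\circ\Big)\frac{dM^C}{G}.
\end{equation}
The limit is normal with mean zero and variance $A^{-1}\Var(\phi^b)A^{-1}$, and
\begin{equation}\label{var}
\Var\phi^b=E\{H(0)^{\otimes2}\}
 +\int\Big\{\Var_t(H-b)+\Big(\frac{EH}{S}\Big)^{\otimes2}\Big\}\frac SG\dL .
\end{equation}
\item[(ii)] The predictor $b^\opt(t)=E\{H(t)\mid\hist(t),D\ge t\}$ minimizes
\eqref{var}. Under \eqref{model}, the resulting $\phi^\opt$ has the smallest
variance among all square-integrable functions $\tilde\phi$ of one subject's
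observed data with $E(\tilde\phi\mid F)=H(0)$.
\item[(iii)] Let $e(t)$ be any $K$-vector of functions of $(t,\hist(t))$ with
$E_t|e(t)|^2<\infty$. Put $\gamma(t)=\Var_t(e)^-\Cov_t(e,H)$, using the
Moore--Penrose inverse, and let $\phi^L$ correspond to $b^L=\gamma^Te^\circ$.
Then
\begin{equation}\label{gain}
\Var\phi^L=\Var\phi^0-V(\gamma),\qquad
V(\gamma)=E\int\gamma^T(e^\circ)^{\otimes2}\gamma\,\frac{Y}{G^2}\dL\ \ge\ 0 .
\end{equation}
\end{enumerate}
\end{thm}

\noindent{\bf Remark}: Since $b_i^L-\bar b^L=\gamma^T(e_i-\bar e)$, the estimating
function in (iii) is the $U^L$ of \citet{cs26}. In their population formulas we
read $\bar e$ as its limit $E_te$. We also restore a factor $Y(t)$ that is absent
from the first expectation of their equation (13), but present in their estimator
of $\gamma$.

\section{IPCW estimation}\label{ipcw}

In this section we prove part (i). The true weight starts at one and satisfies
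$dr=-dM^C/G$. Integrals with respect to it have simple moments.

\begin{lemma}\label{one}
For square-integrable $f$,
\[
E\Big(\int f\,dr\Bigm|F\Big)=0,\qquad
E\Big\{\Big(\int f\,dr\Big)^{\otimes2}\Big\}=\int E_t(f^{\otimes2})\frac SG\dL .
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $f$. Condition on $F$. Let $g=f/G$ on
$(0,D\wedge\tau]$ and $g=0$ elsewhere, and put $\Phi(t)=\int_0^tg\dL$. Then
$\int f\,dr=\Phi(C)-g(C)$. For integrable $h$ vanishing after $\tau$, Fubini's
theorem gives
\[
E\int_0^Ch\dL=\int hG\dL=Eh(C).
\]
Taking $h=g$ shows that the mean is zero. Taking $h=2g\Phi$ gives
$E\Phi(C)^2=2E\{g(C)\Phi(C)\}$, so the second moment is
$Eg(C)^2=\int_0^{D\wedge\tau}(f^2/G)\dL$. Now average over $F$.
\end{proof}

The estimated weights change only when a subject is censored. That subject gives
up the weight $1/\hat G(t-)=\{1-1/Y_\bullet(t)\}/\hat G(t)$, and each of the
others at risk gains $1/\{Y_\bullet(t)\hat G(t)\}$. Write
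$J(f)=\sum_i\int f_i\,dr_i$ and $\hat J(f)=\sum_i\int f_i\,d\hat r_i$. As long as
$Y_\bullet(\tau)>0$, we obtain the exact identity
\begin{equation}\label{exact}
\hat J(f)=-\sum_i\int\frac{f_i-\bar f}{\hat G}\,dN_i^C
 =\sum_i\int\frac{G}{\hat G}\,(f_i-\bar f)\,dr_i ,
\end{equation}
where the second equality holds because $\sum_iY_i(f_i-\bar f)=0$. In particular,
the augmentation in \eqref{U} is $-\hat J(b)$.

The next proposition lets us replace $G/\hat G$, $\bar f$ and $N_\bullet/n$ by
their limits. Appendix A derives all three parts from one second-moment bound.

\begin{prop}\label{approx}
\leavevmode
\begin{enumerate}
\item[(a)] $\hat J(f)=J(f^\circ)+o_p(n^{1/2})$ for every square-integrable $f$.
\item[(b)] $\int\{\bar X(\beta_0,t)-\bar x\}\,dN_\bullet(t)
=\sum_i\xi_i\int\hat r_i\,d\nu+O_p(1)$.
\item[(c)] For every $R$, $-n^{-1}\partial U^b/\partial\beta\to A$ in probability,
uniformly for $|\beta-\beta_0|\le Rn^{-1/2}$.
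\end{enumerate}
\end{prop}

Integration by parts gives
\begin{equation}\label{parts}
(X-\bar x)N(\tau)=-\int r\,dH^N=H^N(0)+\int H^N dr,
\end{equation}
and likewise $\xi_i\int\hat r_i\,d\nu=H_i^\mu(0)+\int H_i^\mu\,d\hat r_i$. Thus,
by (b) and then (a),
\begin{align*}
U^b(\beta_0)&=\sum_iH_i(0)+J(H^N)-\hat J(H^\mu+b)+O_p(1)\\
&=\sum_iH_i(0)+J(H+E_tH^\mu-b^\circ)+o_p(n^{1/2}).
\end{align*}
Since $H^N(t)=0$ when $D<t$, and $EH^\mu(t)=0$, we have $E_tH^\mu=-q/S$. Hence
$U^b(\beta_0)=\sum_i\phi_i^b+o_p(n^{1/2})$.

By Lemma~\ref{one}, $\phi^b$ has mean zero and its two terms are uncorrelated.
Given $D\ge t$, the integrand $H-q/S-b^\circ$ has variance $\Var_t(H-b)$ and mean
$EH/S$. The lemma therefore gives \eqref{var}.

We pass to the root by concavity, as in \citet{ag}. By (c), uniformly for
$|z|\le R$,
\[
n^{-1/2}U^b(\beta_0+n^{-1/2}z)=n^{-1/2}\sum_i\phi_i^b-Az+o_p(1).
\]
The function $U^b$ is the gradient of a concave function. For large $R$ and $n$,
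with probability close to one, it points inward on the sphere $|z|=R$, so it has
a root inside. The Hessian is negative definite there, so the root is unique.
Solving the display for $z$ and applying the central limit theorem proves (i).

\section{Efficiency from censoring augmentation}

Parts (ii) and (iii) are now least squares problems, because $b$ enters
\eqref{var} only through $\Var_t(H-b)$.

\subsection{Augmentation based on the full history}

Take $b^\opt$ jointly measurable in $(t,\hist(t))$. It is square-integrable by
Jensen's inequality. Given $D\ge t$, the residual $H-b^\opt$ is orthogonal to
every predictor, so
\[
\Var_t(H-b)=\Var_t(H-b^\opt)+\Var_t(b^\opt-b).
\]
This proves the first claim of (ii).

Under \eqref{model}, $q/S=E_tH=E_tb^\opt$, and so
$\phi^\opt=H(0)+\int(H-b^\opt)\,dr$. This is a function of the observed data,
because $H(0)+\int H\,dr=-\int r\,dH$. For a competitor $\tilde\phi$, the
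difference $\tilde\phi-\phi^\opt$ therefore equals $a(C)$ on $\{C<D\wedge\tau\}$
for some predictor $a$. On the complement it is a function of $F$. Define the
predictors
\[
\alpha(t)=\int_0^ta\,dG,\qquad h=\alpha-Ga .
\]
Then $h\,d(1/G)=d(\alpha/G)$, so on $\{C<D\wedge\tau\}$ we have
$\int h\,dr=\{\alpha(C)-h(C)\}/G(C)=a(C)$. Thus
$\tilde\phi-\phi^\opt-\int h\,dr$ is a function of $F$ multiplied by
$I(C\ge D\wedge\tau)$. Its mean given $F$ is zero and $G(\tau)>0$, so it
vanishes. Lemma~\ref{one} and the same orthogonality give
\[
\Var\tilde\phi=\Var\phi^\opt+\int E_t(h^{\otimes2})\frac SG\dL ,
\]
which completes (ii).

\subsection{Augmentation based on dynamic regression}

Given $D\ge t$, $b^L$ is the least squares projection of $H^\circ$ on $e^\circ$,
whether or not $\Var_t(e)$ is singular. Hence $E_t|b^L|^2\le E_t|H|^2$, so $b^L$
is a predictor, and
\[
\Var_t(H)-\Var_t(H-b^L)=\gamma^T\Var_t(e)\,\gamma .
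\]
Integrate against $(S/G)\dL$ and use $E\{Y(e^\circ)^{\otimes2}\}=SG\Var_t(e)$.
By \eqref{var} the result is \eqref{gain}, and Theorem~\ref{main} is proved.
\hfill$\square$

\bigskip
\noindent{\bf Remark}: The gain is zero exactly when $\Cov_t(e,H)=0$ for
$\Lambda^C$-almost all $t$. Coefficients with a prescribed shape in time, as in
equation (14) of \citet{cs26}, are handled in the same way, with one projection
for the inner product $\int\Cov_t(\cdot,\cdot)(S/G)\dL$.

\section{Discussion}

The proof uses two properties of the Kaplan--Meier weights: the identity
\eqref{exact}, and their insensitivity to a single subject. It asks for no
smoothness or bounded variation of the predictor in time. The model \eqref{model}
serves only to make $EH(t)$ vanish. The corresponding term of \eqref{var} does not
involve $b$, which explains why the gain survives misspecification.

As in \citet{cs26}, full efficiency refers to estimating functions that share the
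Ghosh--Lin full-data score $H(0)$; other full-data scores are not compared. Their
remark on stratified weights and their result on null hypotheses in randomized
trials are separate statements, which we have not treated.

Their derivation, like Theorem~\ref{main}, uses the population coefficient
$\gamma$ in $U^L$. Appendix B adds a proof that $\gamma$ may be replaced by its
estimator. That appendix does use martingales, and Theorem~\ref{main} does not
depend on it.

\begin{thebibliography}{99}
\small
\bibitem[Andersen et~al.(1993)]{abgk}
Andersen, P.~K., Borgan, {\O}., Gill, R.~D. and Keiding, N. (1993).
\emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Andersen and Gill(1982)]{ag}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting
processes: a large sample study. \emph{Ann. Statist.}, 10:1100--1120.

\bibitem[Bang and Tsiatis(2000)]{bt}
Bang, H. and Tsiatis, A.~A. (2000). Estimating medical costs with censored data.
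\emph{Biometrika}, 87:329--343.

\bibitem[Bousquet et~al.(2020)]{bkz}
Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for
uniformly stable algorithms. arXiv:1910.07833.

\bibitem[Chen et~al.(2022)]{csa}
Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without
sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Cortese and Scheike(2022)]{cs22}
Cortese, G. and Scheike, T.~H. (2022). Efficient estimation of the marginal mean
of recurrent events. \emph{J. Roy. Statist. Soc. Ser. C}, 71:1787--1821.

\bibitem[Cortese and Scheike(2026)]{cs26}
Cortese, G. and Scheike, T.~H. (2026). Efficient estimation of regression models
for recurrent events in presence of terminal events. arXiv:2611.06431.

\bibitem[Efron(1967)]{efron}
Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth
Berkeley Symp. Math. Statist. Probab.}, 4:831--853.

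\bibitem[Efron and Johnstone(1990)]{ej}
Efron, B. and Johnstone, I.~M. (1990). Fisher's information in terms of the
hazard rate. \emph{Ann. Statist.}, 18:38--62.

\bibitem[Feldman and Vondr\'ak(2018)]{fv}
Feldman, V. and Vondr\'ak, J. (2018). Generalization bounds for uniformly stable
algorithms. arXiv:1812.09859.

\bibitem[Ghosh and Lin(2002)]{gl}
Ghosh, D. and Lin, D.~Y. (2002). Marginal regression models for recurrent and
terminal events. \emph{Statistica Sinica}, 12:663--688.

\bibitem[Lin et~al.(2000)]{lwyy}
Lin, D.~Y., Wei, L.~J., Yang, I. and Ying, Z. (2000). Semiparametric regression
for the mean and rate functions of recurrent events. \emph{J. Roy. Statist. Soc.
Ser. B}, 62:711--730.

\bibitem[Mao(2026)]{mao}
Mao, L. (2026). Aalen--Johansen as an augmented IPCW estimator. arXiv:2611.32026.

\bibitem[Overgaard(2024)]{overgaard}
Overgaard, M. (2024). A comparison of Kaplan--Meier-based inverse probability of
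censoring weighted regression methods. arXiv:2412.07495.

\bibitem[Ritov and Wellner(1988)]{rw}
Ritov, Y. and Wellner, J.~A. (1988). Censoring, martingales, and the Cox model.
\emph{Contemp. Math.}, 80:191--219.

\bibitem[Robins and Rotnitzky(1992)]{rr}
Robins, J.~M. and Rotnitzky, A. (1992). Recovery of information and adjustment
for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology:
Methodological Issues}. Birkh\"auser.

\bibitem[Tsiatis(2006)]{tsiatis}
Tsiatis, A.~A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem[van~der Laan and Robins(2003)]{vdlr}
van~der Laan, M.~J. and Robins, J.~M. (2003). \emph{Unified Methods for Censored
Longitudinal Data and Causality}. Springer.
\end{thebibliography}

\section*{Appendix}

\subsection*{Appendix A: Proof of Proposition \ref{approx}}

Here $\|\cdot\|$ is the $L^2(P)$ norm, $n$ is large, and $\lesssim$ hides a
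constant free of $n$ and $t$. Let $O_i=(F_i,C_i)$, and let $O_0$ be a further
independent subject. A superscript $j$ means that a statistic is recomputed with
$O_j$ replaced by an independent copy $O_j'$.

\begin{lemma}\label{replace}
Let the function $\psi(\cdot)$ be constructed from $O_1,\dots,O_n$, with
$E\{\psi(O_0)\mid O_1,\dots,O_n\}=0$. If $\|\psi(O_i)-\psi^j(O_i)\|\le\delta$ for
$1\le j\le n$ and $i\in\{0,j\}$, then
\[
\Big\|\sum_{i=1}^n\psi(O_i)\Big\|\le n^{1/2}\|\psi(O_0)\|+2n\delta .
\]
\end{lemma}

\begin{proof}
Replacing each $\psi(O_i)$ by $Z_i=\psi^i(O_i)$ costs at most $n\delta$, and $Z_i$
is distributed as $\psi(O_0)$. Let $i\ne j$. Both $Z_i$ and $Z_i^j$ average to
zero over $O_i$, while $Z_j^i$ does not involve $O_i$. The same holds with $i$ and
$j$ exchanged. Hence
\[
E(Z_i^TZ_j)=E\{(Z_i-Z_i^j)^T(Z_j-Z_j^i)\}\le\delta^2,
\]
since $Z_i-Z_i^j$ is distributed as $\psi(O_0)-\psi^j(O_0)$. Thus
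$\|\sum_iZ_i\|^2\le n\|\psi(O_0)\|^2+n^2\delta^2$.
\end{proof}

\noindent\emph{Stability.} To exclude small risk sets, put $c=P(T\ge\tau)/3$ and
\[
\chi=\min\big[1,\{Y_\bullet(\tau)/(cn)-1\}_+\big],\qquad \rho=\chi\,G/\hat G .
\]
Then $P(\chi=1)\to1$. A product with $\chi$ is read as zero when $\chi=0$. Call a
statistic \emph{stable} if, uniformly in $t$ and the data, it is bounded and moves
by $O(1/n)$ when one subject is replaced.

Clearly $\chi$ is stable. If $\chi>0$ before or after the replacement, all risk
sets in both samples have size at least $cn-1$. In
\[
\log\hat G(t)=\sum_i\int_0^t\log(1-1/Y_\bullet)\,dN_i^C
\]
every term is then $O(1/n)$, and all terms but one move by $O(1/n^2)$. So $\rho$
and $n\rho/Y_\bullet$ are stable. So is $\chi\hat\zeta$, where for any bounded
function $\zeta$ of $F$ we write
$\hat\zeta(t)=n^{-1}\sum_i\hat r_i(t)\zeta_i$.

\medskip
\noindent\emph{Part (a).} By \eqref{exact}, $\hat J(f)=\hat J(f^\circ)$. We may
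thus assume that $E_tf=0$, and that $f=0$ after $D$. Again by \eqref{exact},
\[
\chi\hat J(f)-J(f)=\sum_i\psi(O_i),\qquad
\psi(O_i)=\int\{(\rho-1)f_i-\rho\bar f\}\,dr_i .
\]
By Lemma~\ref{one}, $\psi(O_0)$ has conditional mean zero. The total variation of
$r_i$ is at most $2/G(\tau)$, and $E(|dr_i|\mid F_i)\le2\dL$. So if $(g,F_i)$ is
independent of $C_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big\|\int|g|\,|dr_i|\Big\|^2\lesssim\int\|g(t)\|^2\dL(t).
\end{equation}

Now $\rho\bar f$ is the stable factor $n\rho/Y_\bullet$ times
$n^{-1}\sum_kY_kf_k$, an average of independent terms with mean zero. This has two
consequences. First, $\|\rho\bar f(t)\|^2\lesssim\|f(t)\|^2/n$. Second, passing
from $\psi(O_i)$ to $\psi^j(O_i)$ changes the integrand by at most a constant
times
\[
n^{-1}\Big(|f_i|+|f_j|+|f_j'|+n^{-1}\sum_k|f_k|\Big),
\]
which involves no censoring time. We may therefore bound both $\|\psi(O_0)\|$ and
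$\delta$ by \eqref{cs}, and Lemma~\ref{replace} yields
\begin{equation}\label{bound}
\|\chi\hat J(f)-J(f^\circ)\|^2
\lesssim\int\big\{1+n\|\rho(t)-1\|^2\big\}\,E_t|f(t)|^2\dL(t).
\end{equation}
The constant is free of $f$. Centring lowers $E_t|f|^2$, so \eqref{bound} holds
for uncentred $f$ as well.

Apply this to $f(s)=\zeta I(s\le t)$, for which
$\hat J(f)=n\hat\zeta(t)-\sum_i\zeta_i$. As $\rho$ is bounded and
$\|J(f^\circ)\|\lesssim n^{1/2}$ by Lemma~\ref{one}, we get
\begin{equation}\label{rate}
\|\chi\{\hat\zeta(t)-E\zeta\}\|\lesssim n^{-1/2}.
\end{equation}
For $\zeta=I(D\ge t)$ this says that $Y_\bullet(t)/\{n\hat G(t)\}\to S(t)$ in
probability. Since $Y_\bullet(t)/n\to S(t)G(t)$, it follows that
$\|\rho(t)-1\|\to0$ for each $t$. By dominated convergence the right side of
\eqref{bound} is $o(n)$, which proves (a).

\medskip
\noindent\emph{Part (b).} Suppose that $g$ is stable and
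$\|g(t)\|\lesssim n^{-1/2}$. For $\psi(O_i)=\int g\,d(N_i-\nu)$ we have
$\delta\lesssim n^{-1}$ and $\|\psi(O_0)\|\lesssim n^{-1/2}$, because $N(\tau)$
has a finite second moment. By Lemma~\ref{replace},
\begin{equation}\label{swap}
\int g\,dN_\bullet=n\int g\,d\nu+O_p(1).
\end{equation}
Now $\bar X(\beta_0,t)-\bar x=\hat\xi(t)/\hat\kappa(t)$. The denominator is
bounded away from zero when $Y_\bullet(\tau)\ge cn-1$, since $\hat r_i\ge1$ for
everyone at risk at $\tau$. Thus $g=\chi\hat\xi/\hat\kappa$ is stable, and
\eqref{rate} shows that \eqref{swap} applies to it. By \eqref{rate} again,
\[
E\big(\chi^2|\hat\xi/\hat\kappa-\hat\xi|\big)
\lesssim\|\chi\hat\xi\|\,\|\chi(\hat\kappa-1)\|\lesssim n^{-1}.
\]
So the right side of \eqref{swap} is $n\int\hat\xi\,d\nu+O_p(1)$, which is (b).

\medskip
\noindent\emph{Part (c).} We have
$-\partial U^b/\partial\beta=\int Q(\beta,t)\,dN_\bullet(t)$, where $Q$ is the
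covariance matrix of the $X_i$ under the weights that define $\bar X$. Like
$\bar X$, the matrix $Q(\beta_0,t)$ is a smooth function of averages
$\hat\zeta(t)$. So \eqref{swap} applies to $g=\chi\{Q(\beta_0,t)-A/\nu(\tau)\}$,
and gives (c) at $\beta_0$. Since $X$ is bounded, $Q$ is Lipschitz in $\beta$ with
a fixed constant, which gives the uniformity. \hfill$\square$

\subsection*{Appendix B: Estimated regression coefficients}

The estimator proposed by \citet{cs26} is
\[
\hat\gamma=\Big\{\sum_iY_i(e_i-\bar e)^{\otimes2}\Big\}^-
 \hat G\sum_iY_i(e_i-\bar e)\hat H_i^T,\qquad
\hat H_i(t)=-\int_{(t,\tau]}\frac{\hat G}{G}\,\hat r_i\,dH_i .
\]
This $\hat H_i$ still contains unknown parameters. With the Ghosh--Lin estimator
$\hat\beta$, its computable version is
\begin{equation}\label{feasible}
\hat H_i(t)=\int_{(t,\tau]}\{X_i-\bar X(\hat\beta,s)\}
 \Big\{dN_i-\frac{\hat r_ie^{\hat\beta^TX_i}}
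 {\sum_k\hat r_ke^{\hat\beta^TX_k}}\,dN_\bullet\Big\}.
\end{equation}

\begin{prop}
Under the conditions of Theorem~\ref{main}(iii), and for either version of
$\hat H_i$, replacing $\gamma$ by $\hat\gamma$ changes the augmentation term by
$o_p(n^{1/2})$. The estimator thus keeps the influence function $A^{-1}\phi^L$.
\end{prop}

\begin{proof}
Reveal all $F_i$ at time zero, and the censorings as they occur. In this
filtration the $M_i^C$ are orthogonal martingales, and for predictable $a_i$,
\begin{equation}\label{doob}
E\sup_t\Big|\sum_i\int_0^ta_i\,dM_i^C\Big|^2\le4E\sum_i\int|a_i|^2Y_i\dL
\end{equation}
\citep[Chapter II]{abgk}. At censoring times $\hat G(t)$ equals the predictable
quantity $\hat G(t-)\{1-1/Y_\bullet(t)\}$, which is bounded away from zero while
$Y_\bullet(t)>cn$. So \eqref{exact}, \eqref{doob} and stopping give
\begin{equation}\label{leng}
\sum_i\int|a_i|^2Y_i\dL=o_p(n)\quad\Longrightarrow\quad\hat J(a)=o_p(n^{1/2}),
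\end{equation}
and the same with $O_p$, uniformly in the upper limit of integration. In
particular $\hat\zeta(t)\to E\zeta$ uniformly in $t$. Also $\hat G\to G$
uniformly, by monotonicity.

Let $\Pi(t)$ be the orthogonal projection of $\mathbb R^n$ on the column space of
the matrix with rows $Y_i(e_i-\bar e)^T$. Put
$u_k(t)=\sum_j\int_0^t\Pi_{kj}\,dN_j^C$. As $\sum_j\Pi_{kj}Y_j=0$, we may write
$M_j^C$ for $N_j^C$ here. Since $\sum_{k,j}\Pi_{kj}^2=\tr\Pi\le K$, we get
\begin{equation}\label{trace}
E\sum_k\sup_tu_k(t)^2\le4K\Lambda^C(\tau),\qquad
E\sum_j\int\Pi_{jj}\,dN_j^C\le K\Lambda^C(\tau).
\end{equation}
For the first version of $\hat H_i$, the augmentation term with $\hat\gamma$ is
\[
\sum_k\int\hat H_k\,du_k=-\sum_k\int\frac{\hat G}{G}\,u_k\hat r_k\,dH_k .
\]
Dropping $\hat G/G$ costs $o_p(1)\sum_k\{1+N_k^*(\tau)\}\sup_t|u_k|$. This is
$o_p(n^{1/2})$ by \eqref{trace} and the Cauchy--Schwarz inequality. After
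integration by parts, what remains is $W(H)$, where
$W(f)=\sum_k\int f_k\,d(u_k\hat r_k)$.

When subject $j$ is censored, each other subject at risk has
$\hat r_k=1/\hat G$, while $\hat r_j=0$. With $u_-$ denoting left limits, the
product rule therefore gives
\[
W(f)=-\hat J(\Pi f)+\hat J(fu_-)-\sum_j\int\frac{\Pi_{jj}f_j}{\hat G}\,dN_j^C .
\]
If $f$ is predictable and $\max_k\sup_t|f_k|=o_p(n^{1/2})$, then \eqref{leng} and
\eqref{trace} yield
\begin{equation}\label{W}
W(f)=-\hat J(\Pi f)+o_p(n^{1/2}).
\end{equation}
This applies to $H$, because $EN^*(\tau)^2<\infty$.

With $\varepsilon=H-b^L$ we have
$\hat J(\Pi H)=\hat J(b^L)+\hat J(\Pi\varepsilon)$. For fixed $t$,
$n^{-1}|\Pi\varepsilon|^2=\tr(B^T\Gamma^-B)$, where
\[
B=n^{-1}\sum_iY_i(e_i-\bar e)\varepsilon_i^T\to0,\qquad
\Gamma=n^{-1}\sum_iY_i(e_i-\bar e)^{\otimes2}\to SG\Var_t(e).
\]
The vectors $Y_i(e_i-\bar e)$ lie in the range of $\Var_t(e)$, on which the limit
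of $\Gamma$ is invertible. Hence $n^{-1}|\Pi\varepsilon|^2\to0$ in probability.
It is at most $n^{-1}\sum_iY_i|\varepsilon_i|^2$, which is uniformly integrable
in $n$ and has a mean bounded in $t$. Thus $E\int|\Pi\varepsilon|^2\dL=o(n)$, and
\eqref{leng} gives $W(H)=-\hat J(b^L)+o_p(n^{1/2})$, as required.

In \eqref{feasible}, $dN_i=\hat G\hat r_i\,dN_i^*$. The factors $\hat G$,
$\bar X(\hat\beta,s)$ and
$ne^{\hat\beta^TX_i}/\sum_k\hat r_ke^{\hat\beta^TX_k}$ converge uniformly to $G$,
$\bar x$ and $\kappa_i$. The same Cauchy--Schwarz bound lets us replace them by
these limits, which leaves $H$ with $N_\bullet/n$ in place of $\nu$. With
$\Delta=N_\bullet/n-\nu$, the augmentation term is therefore
\[
W(H)+W(\xi\Delta_-)-\Delta(\tau)W(\xi)+o_p(n^{1/2}).
\]
As $E\Delta(t)^2\lesssim n^{-1}$, \eqref{leng} and \eqref{W} give
$W(\xi\Delta_-)=o_p(n^{1/2})$ and $W(\xi)=O_p(n^{1/2})$. Since
$\Delta(\tau)=o_p(1)$, the two additional terms are negligible.
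\end{proof}

\end{document}
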